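# Beating Ratio Two for Bike Rebalancing with Predicted Task Revenue

Claude

*Autonomous unpublished manuscript*

## Abstract

A bike sharing platform can rebalance its fleet by paying riders to park at chosen locations. Lv et al. (2020) modeled this as a reverse auction with a total budget, in which no task may be paid more than its predicted revenue. For a sufficient budget, they gave a truthful 2-approximation and a lower bound of $\sqrt2$. We close this gap: when the budget can pay every feasible assignment its full value, the optimal ratio is exactly $2$ for deterministic mechanisms and exactly $e/(e-1)\approx1.582$ for randomized ones. Our main result covers arbitrary budgets in large markets, where each task value is small relative to the budget. There we give a universally truthful, polynomial-time mechanism whose ratio tends to $8/5$, and which respects the budget and all payment caps in every outcome. We also give a deterministic mechanism whose large-market ratio tends to the optimal value $2$.

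## 1 Introduction

Shared bicycles tend to accumulate where nobody needs them. A platform can move them by truck, or it can pay riders to end their trips elsewhere. The second option is a procurement problem, since only a rider knows what a detour costs her.

Procurement under a budget has been studied since Singer (2010). In large markets, Anari, Goel, and Nikzad (2014) obtained the optimal ratio $e/(e-1)$ for additive values. Goel, Nikzad, and Singla (2014) added matching constraints between workers and tasks and obtained ratio $2.58$. Jalaly and Tardos (2017) matched this deterministically, and obtained ratio $2$ given an exact optimization oracle. These works constrain only the total payment.

A platform that predicts the revenue of each task also wants each payment to stay below that revenue. Zhang, Wu, and Bei (2018) studied related constraints in a forward auction and proved a tight ratio of $2$ for the winners' total value. The closest work to ours is by Lv et al. (2020), who introduced the present model. Their mechanism TruPreTar earns half of the optimum when its budget test never fails. Otherwise it earns at least about the budget, which may be an arbitrarily small part of the optimum.

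In this paper we improve both guarantees and the lower bound. Our contributions are the following.

- **Every budget, randomized.** In large markets, our mechanism RandClock earns a $5/8-O(\epsilon)$ fraction of the optimum in expectation (Theorem 4). The required bound on task value over budget is $\epsilon^{O(1/\epsilon)}$, independent of the graph and the number of users.
- **Every budget, deterministic.** In large markets, our mechanism DetClock has ratio $2+O(\epsilon)$ (Theorem 3).
- **Sufficient budget.** A posted-price mechanism has ratio $e/(e-1)$, with no large market assumption (Theorem 2).
- **Lower bounds.** However large the budget, deterministic mechanisms cannot beat $2$, and randomized ones cannot beat $e/(e-1)$ (Theorems 5 and 6).

Theorem 2 is a short application of the Ranking algorithm (Karp, Vazirani, and Vazirani 1990), whose connection to truthful assignment is known (Bhalgat, Chakrabarty, and Khanna 2011; Krysta et al. 2014). Most of the work is in Theorem 4. The budget and the caps can each cost a factor $e/(e-1)$, and the theorem shows that together they cost barely more.

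Our auction is a deferred acceptance process with wages (Kelso and Crawford 1982) on a matroid (Fleiner 2001), run as a descending clock (Milgrom and Segal 2020). The new ingredients are a distribution of random handicaps suited to both constraints, and an analysis of how caps obstruct reassignment. The analysis follows the randomized primal-dual style of Devanur, Jain, and Kleinberg (2013). To choose parameters truthfully we use consensus estimates (Goldberg and Hartline 2003) with cross checking (Ha and Hartline 2012).

## 2 Model

There are users $N=\{1,\dots,n\}$, tasks $T$, and a budget $B>0$. User $i$ can perform one task from a public set $T_i\subseteq T$. She has a private cost $c_i\ge0$ and bids $b_i$. Task $j$ has a public value $r_j>0$, and $\rho=\max_j r_j$.

A mechanism outputs a matching $M$ and pays $p_i$ to each matched user, whose utility is $p_i-c_i$. Other users get nothing. Matched tasks are *served*. We write $R$ for their total value, the revenue, and $P$ for the total payment. We require four properties.

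- *Incentive compatibility:* bidding $c_i$ is a dominant strategy.
- *Individual rationality:* $b_i\le p_i\le r_j$ for all $(i,j)\in M$.
- *Budget feasibility:* $P\le B$.
- *Computational efficiency:* the running time is polynomial. We allow exact sampling from explicit one-dimensional distributions.

Our randomized mechanisms have these properties for every outcome of their coins. In particular, they are universally truthful.

A matching is *admissible* if $c_i\le r_j$ on all its pairs. The benchmark $\mathrm{OPT}$ is the largest value of an admissible matching of total cost at most $B$. Fix an optimal matching. Let $O$ be its set of users, and let $o(i)$ be the task of $i\in O$.

We call the budget *sufficient* if every admissible matching has value at most $B$. Lv et al. use this word for the weaker condition that their budget test never fails. Our lower bounds hold under either meaning.

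### Limits of Existing Mechanisms

**TruPreTar.** Take $n$ disjoint user-task pairs of cost $0$ and value $1$, with an integer budget $B<n$. TruPreTar pays $1$ per task and earns $B$, while $\mathrm{OPT}=n$. Its ratio is therefore unbounded, even in large markets.

**Mechanisms without caps.** Their threshold payments may exceed task values. Lv et al. show that truncating the payments can destroy truthfulness.

## 3 Mechanism Design

Throughout, $K\ge40$ is an integer, $\epsilon=1/K$, and $x^+=\max(x,0)$.

### RankPost

Order the users uniformly at random, and process the tasks in a fixed order of nonincreasing value. If at least $r_j$ of the budget remains, give task $j$ to the first unmatched user with $j\in T_i$ and $b_i\le r_j$, if there is one. Pay her $r_j$.

### The Clock Auction

The other two mechanisms share a subroutine. Let $\delta=\min(\epsilon B/n,\min_jr_j)$. The *price ladder* $\Pi$ consists of all task values and all numbers $\delta(1+\epsilon)^k\le\rho$ with integer $k\ge0$. Let $\bar x$ be the least element of $\Pi$ that is at least $x$, or $\infty$ if there is none. Then $\bar x\le r_j$ if and only if $x\le r_j$, and

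$$\sum_{i\in O}\bar c_i\le(1+2\epsilon)B.\tag{1}$$

A *market* $S$ has two kinds of participants. Each has a list of *offers*, and each offer has a weight and a *range* of tasks.

- A user $i$ has a *handicap* $\kappa_i>0$. Her offers are the pairs $(i,p)$ with $p\in\Pi$ and $p\ge b_i$, in decreasing order of price. Offer $(i,p)$ has weight $\kappa_ip$ and range $\{j\in T_i:r_j\ge p\}$.
- A *guard* of task $j$ has one offer, with range $\{j\}$. It represents leaving $j$ unserved. Every market has a *basic* guard of weight $r_j$ for each $j$, and it may have extra guards.

Ties in weight are broken by a fixed order in which user offers are lighter than guards. We write $w_j$ for the weight of the lightest guard of $j$.

A set of offers is *independent* if its members can be matched to distinct tasks in their ranges. This defines a transversal matroid. Let $\Gamma(C)$ be the union of the ranges in $C$. By Hall's theorem, a circuit (a minimal dependent set) has $|\Gamma(C)|=|C|-1$. Hence a circuit $C$ spans every offer whose range lies in $\Gamma(C)$.

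**Algorithm 1: the clock auction**

1. Every participant makes its first offer.
2. While the current offers contain a circuit, choose one by a fixed rule and reject its heaviest member. The owner makes its next offer, or *loses* if none is left.
3. Match the surviving offers to tasks in their ranges. Pay each surviving user her current price.

A user with an empty list loses at once. If participants are added later, the auction resumes from its current state.

As an example, take integer prices and two tasks of values $6$ and $4$. User 1 has cost $1$ and can do both. User 2 has cost $5$ and can do only the first. With both handicaps equal to $1$, user 1 undercuts user 2 and the revenue is $6$. With $\kappa_2=1/2$, user 1 moves to the second task at price $4$ and the revenue is $10$.

### DetClock

Run Algorithm 1 with all handicaps equal to $1$. Then, in rounds $k=1,2,\dots$, go through the tasks one at a time, adding a guard of weight $(1+\epsilon)^{-k}r_j$ and resuming the auction. Output the first completed state with $P\le B$. This is a version of Singer's proportional share rule.

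### Random Handicaps

Put $\alpha=5/8$ and $\beta=3/8$. For a *rate* $\lambda>0$, which is the revenue we ascribe to a unit of budget, define

$$\psi(\kappa)=\alpha\kappa+\min\Big\{\beta-\lambda,\frac{\beta-\lambda}{\kappa}\Big\},\qquad
\mu_\lambda(\kappa)=\begin{cases}\alpha/\psi(\kappa),&\lambda/\alpha\le\kappa<1,\\[2pt] \dfrac{\lambda}{\kappa(\kappa-\lambda)},&\kappa\ge\max(1,\lambda/\alpha),\end{cases}$$

and $\mu_\lambda=0$ elsewhere. The part with $\kappa\ge1$ corresponds to the logarithmic allocation rule of Anari et al. The part with $\kappa<1$ gives priorities to users whose prices can reach a cap.

**Lemma 1.** *The function $\psi$ is positive on $[\lambda/\alpha,1)$, and $\int\mu_\lambda\le1$.*

*Proof.* The second piece has mass $\ln(1/\beta)$ if $\lambda\ge\alpha$, and $-\ln(1-\lambda)$ otherwise. The first piece is empty if $\lambda\ge\alpha$. If $\lambda\le\beta$, then $\psi>0$ and the first piece has mass $\ln((1-\lambda)/\beta)$. In both cases the total is $\ln(8/3)<1$.

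If $\beta<\lambda<\alpha$, then $\kappa\psi(\kappa)=\alpha\kappa^2+\beta-\lambda\ge\lambda^2/\alpha-\lambda+\beta>0$. Integrating gives total mass $-\frac12\ln\chi(\lambda)$, where

$$\chi(\lambda)=(1-\lambda)\Big(\frac85\lambda^2-\lambda+\frac38\Big).$$

The derivative of $\chi$ vanishes at $11/24$ and $5/8$. Its minimum on $[\beta,\alpha]$ is $\chi(11/24)=1183/8640>e^{-2}$. ∎

A user with rate $\lambda$ draws her handicap from the density $\mu_\lambda$. With the remaining probability she is absent.

### RandClock

RandClock searches for a suitable rate, lowering it for one group of users at a time. All coins below are independent and are drawn in advance.

**Algorithm 2: RandClock**

1. **Separate value scales.** Draw $d$ uniformly from $\mathbb Z_K$. Delete every task with $\lfloor\log_Kr_j\rfloor\equiv d\pmod K$.

2. **Estimate the optimum.** Let $L$ be the largest value of a fractional matching on the pairs with $b_i\le r_j$ whose total bid is at most $B$. Draw $u$ uniformly from $[0,1)$. Round $\max(L,B/3)$ down to a number $A$ of the form $B(1+\epsilon)^{k+u}$, $k\in\mathbb Z$. If $A\le B/2$, run RankPost and go to step 6.

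3. **Form the markets.** Draw $s$ uniformly from $[1-\gamma,1]$, where $\gamma=K^{-K-1}$. Retain each user independently with probability $s$. Give each user a uniform group in $\mathbb Z_K$ and a uniform seed in $[0,1]$. For integers $k$, set
$$\lambda_k=\epsilon+(1-k/K^2)^+A/B.$$
For $0\le k\le K^2$, market $S_k$ is formed from the retained users as follows. A user has rate $\lambda_{k'}$, where $k'\in(k-K,k]$ is congruent to her group. Her handicap, or her absence, is determined from this rate and her seed by inverse transform sampling.

4. **Choose a market.** Set $\Delta=\epsilon A$ and $H=\alpha A-17\Delta>0$. Draw $\xi$ uniformly from $[0,1]$. Let $k^*$ be the first $k$ with $R(S_k)\ge H+\xi\Delta$. If there is none, set $k^*=\infty$ and select nobody.

5. **Admit users gradually.** For $k\ge1$, obtain $S_{k,h}$ from $S_k$ by removing the users $i>h$ of group $k\bmod K$. Obtain $S_{0,h}$ from $S_0$ by removing all users $i>h$. If $k^*<\infty$, run the auction through $S_{k^*,0},\dots,S_{k^*,n}$. Select the first completed state with $R\ge H$ and $P\le B$, or nobody if there is none.

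6. **Cross-check.** The *label* is $A$ if $A\le B/2$, and $(A,k^*)$ otherwise. User $i$ is *neutral* if the bids $b_i=0$ and $b_i=\infty$ give the same label, with the coins and other bids fixed. Keep the selected pairs and payments of neutral users only.

## 4 Analysis of the Mechanisms

**Lemma 2.** *Algorithm 1 has the following properties.*

*(a) The rejected offers do not depend on the order of rejections. The surviving offers form the minimum-weight basis of all offers made, and there are $|T|$ of them.*

*(b) If participants are added or bids are lowered, rejected offers remain rejected.*

*(c) Deleting losing users or losing extra guards does not change which participants survive.*

*(d) Adding one user or lowering one bid keeps every served task served, and serves at most one more.*

*(e) If $(i,j)\in M$, then $p_i\le r_j$ and $\kappa_ip_i\le w_j$.*

*Proof.* The surviving set $X$ of a completed run is independent. By induction on weight, each rejected offer is spanned by lighter members of $X$. So $X$ is the greedy basis of the offers made, and an offer made is rejected exactly when lighter offers made span it. The basic guards give $|X|=|T|$.

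Consider a second run. As long as it has rejected only offers rejected in the first, all its current offers were made in the first. Its next rejected offer was therefore also rejected in the first. Induction and symmetry prove (a).

A run in the smaller market is a partial run in the larger one, which gives (b). For (c), every survivor of the larger market survives in the smaller one by (b), and both markets have $|T|$ survivors. For (d), only the user in question can become a new survivor, so at most one old survivor is lost. A task is served exactly when none of its guards survives, so (d) follows.

In (e), the first bound follows from the definition of ranges. For the second, replacing the offer of $i$ by the lightest guard of $j$ gives another basis of the offers made. ∎

**Lemma 3.** *All three mechanisms are incentive compatible for every outcome of the coins.*

*Proof.* Fix the coins and the other bids. It suffices to show that user $i$ either never wins, or wins exactly when $b_i\le p$ and is paid $p$, for some $p$ independent of $b_i$.

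In RankPost, take $p$ to be the value of the task she receives when bidding $0$, if any. With a bid above $p$ she is ineligible for that task and all later ones.

Next consider DetClock, or step 5 of RandClock with a fixed label. The run with bid $b_i$ agrees with the run with bid $0$ until she would offer a price below $b_i$. At that moment she loses permanently. So we can take $p$ to be her payment with bid $0$, if she then wins.

Finally, $A$ is monotone in $b_i$. For fixed $A$, so is $k^*$, by Lemma 2(d). A neutral user thus faces the same label under every bid. Neutrality does not depend on her own bid, and other users never win. ∎

**Lemma 4.** *All three mechanisms are individually rational, budget feasible, and computationally efficient.*

*Proof.* No winner is paid below her bid, and the caps hold by construction or by Lemma 2(e). Each mechanism checks the budget explicitly, and step 6 only removes payments. The ladder has $O(|T|+K\log(2\rho/\delta))$ prices, and each rejection takes polynomial time. DetClock stops by the time all $w_j$ are below $\delta$, since no user can then win. RandClock solves $O(n)$ linear programs and runs $O(nK^2)$ auctions. ∎

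**Theorem 1.** *RankPost, DetClock, and RandClock satisfy all four properties on every instance and for every outcome of their coins.*

## 5 Theoretical Guarantees on Revenue

From now on, bids are truthful. Theorems 3 and 4 use a quantitative form of the large market assumption of Lv et al.

**Assumption 1 ($\theta$-large market).** $\rho\le\theta B$.

### Sufficient Budget

**Theorem 2.** *If the budget is sufficient, RankPost has $\mathbb E R\ge(1-1/e)\mathrm{OPT}$.*

*Proof.* We use the Ranking theorem (Karp et al. 1990; see also Devanur et al. 2013). Suppose one side of a bipartite graph arrives in a fixed order, and each arrival takes its first free neighbor in one uniformly random order of the other side. Then the expected size of the matching is at least $1-1/e$ times the maximum.

A sufficient budget never blocks an assignment. For each $v\ge0$, the tasks of value above $v$ come first, and RankPost runs Ranking on them. In expectation it serves at least $(1-1/e)\,|\{i\in O:r_{o(i)}>v\}|$ of them. Integrate over $v$. ∎

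### Task Levels

The *level* $t_j(S)$ is the infimum of the weights at which an extra guard of $j$, added to $S$, loses. It measures how light an offer must be to obtain $j$.

Every extra guard heavier than $t_j(S)$ loses. To see this, add it together with a lighter extra guard that loses. Both lose, and Lemma 2(c) lets us delete the lighter one. Also $0\le t_j(S)\le w_j$, and by Lemma 2(b) levels do not increase when users are added.

For a user $i$ in $S$, define

$$\pi_i=\max_{j\in T_i}\min\{r_j,\ t_j(S-i)/\kappa_i\},$$

with $\pi_i=0$ if $T_i$ is empty.

**Lemma 5.** *If $i$ loses, then $t_j(S-i)\le\kappa_i\bar c_i$ for every $j\in T_i$ with $r_j\ge c_i$. If no level of $S-i$ lies in $\kappa_i\Pi$, then $i$ wins exactly when $\bar c_i\le\pi_i$, and in that case $\pi_i/(1+\epsilon)\le p_i\le\pi_i$.*

*Proof.* The case $\bar c_i=\infty$ is trivial. Otherwise let $a=(i,\bar c_i)$ be her last offer. If she loses, $a$ is the heaviest member of a circuit of offers made. This circuit spans any extra guard of a task in the range of $a$. Such a guard loses if it is heavier than $a$, and it still loses after we delete the loser $i$. This proves the first claim.

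Conversely, suppose $t_j(S-i)<\kappa_i\bar c_i$ for every $j$ in the range of $a$. For each such $j$, add a guard with weight strictly between these numbers. All these guards lose, by Lemma 2(b). They span every offer of $i$ and are lighter, so $i$ loses too. Deleting them shows that she loses in $S$.

In the absence of ties, this proves the criterion for winning, and the same criterion applies to any other bid. A winner still wins with bid $p\in\Pi$ exactly when $p\le p_i$. Hence $p_i$ is the largest ladder price not exceeding $\pi_i$. ∎

The next lemma limits the obstruction caused by a user who holds one task but could perform another.

**Lemma 6.** *If $j$ is unserved, then $t_j(S)=w_j$. If $(i,j)\in M$ and $j'\in T_i$, then*

$$t_j(S)\ge\max\{\kappa_i\bar c_i,\ \min(1,\kappa_i)\,t_{j'}(S)\}.$$

*Proof.* Complete the auction in $S$, add a guard $z$ of $j$ with weight $w>t_j(S)$, and resume. Eventually $z$ is rejected as the heaviest member of a circuit $C$.

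The other $|C|-1$ offers in $C$ belong to survivors of $S$. Ranges only grow, so each range contains the task its owner held in $S$. These distinct tasks make up all of $\Gamma(C)$. Since $j\in\Gamma(C)$, the former holder of $j$ has an offer in $C$, of weight at most $w$.

If the holder is a guard, then $w_j\le w$. Otherwise the offer is $(i,p)$, and $\kappa_i\bar c_i\le\kappa_ip\le w$. There are two cases for $j'$.

- If $r_{j'}<p$, then $\kappa_it_{j'}(S)\le\kappa_ir_{j'}\le w$.
- If $r_{j'}\ge p$, then $j'\in\Gamma(C)$. Any extra guard of $j'$ heavier than $w$ is spanned by $C$ and loses. It still loses after the loser $z$ is deleted, so $t_{j'}(S)\le w$.

Now let $w$ decrease to $t_j(S)$. ∎

### Every Budget: the Deterministic Mechanism

**Theorem 3.** *In a $\theta$-large market with $\theta<1$, DetClock has $R\ge\dfrac{1-\theta}{2(1+\epsilon)^2}\,\mathrm{OPT}$.*

*Proof.* Suppose first that no extra guard is added. Let $i\in O$, and suppose $j=o(i)$ is unserved. The offer $(i,r_j)$ is never rejected, because its circuit would span the guard of $j$ with lighter offers. So $i$ wins at a price of at least $r_j$, and her task has value at least $r_j$. Thus the unserved optimal tasks have total value at most $R$. So do the served ones, and $\mathrm{OPT}\le2R$.

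Otherwise, consider the last completed state with $P>B$. Let $M'$ be its matching, $R'$ its revenue, and $t_j$ its levels. For some $y>0$, all tasks satisfy $yr_j\le w_j\le(1+\epsilon)yr_j$. Let $W$ be the sum of $w_j$ over the served tasks. Lemma 2(e) gives $B<P\le W$.

For $i\in O$, we have $t_{o(i)}\le t_j$ if $(i,j)\in M'$, by Lemma 6. If $i$ loses, we have $t_{o(i)}\le\bar c_i$, by Lemma 5 and the monotonicity of levels. Using (1),

$$W=\sum_{j\in T}(w_j-t_j)+\sum_{(i,j)\in M'}t_j\ \ge\ \sum_{i\in O}(w_{o(i)}-\bar c_i)\ \ge\ y\,\mathrm{OPT}-(1+2\epsilon)W.$$

Since $W\le(1+\epsilon)yR'$, we get $\mathrm{OPT}\le2(1+\epsilon)^2R'$. The last guard can make only its own task unserved, and $R'\ge P>B$. Hence $R\ge R'-\rho\ge(1-\theta)R'$. ∎

### Every Budget: the Randomized Mechanism

We first bound revenue minus rate times payment in expectation. We then show that the bound holds with high probability, and that RandClock finds a state where it implies budget feasibility.

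In this subsection, markets have only basic guards, and $\mathrm{OPT}$ and $O$ refer to the instance left by step 1. Suppose each present user $i$ has a rate $\lambda^{(i)}$ and a handicap drawn at that rate. Put $t_i^*=t_{o(i)}(S-i)$ for $i\in O$, and $t_i^*=0$ otherwise. Define

$$q_i=\max\{\kappa_i\bar c_i,\ \min(1,\kappa_i)t_i^*\},$$

$$V_i=\mathbf 1[\pi_i\ge\bar c_i]\,\big(\beta\max(1,\kappa_i)\pi_i+\alpha q_i-\lambda^{(i)}\pi_i\big).$$

For an absent user, set $V_i=0$. Handicaps have densities and are drawn from independent seeds, so the ties excluded in Lemma 5 have probability zero.

**Lemma 7.** *Almost surely,*

$$(1+\epsilon)R-\sum_{(i,j)\in M}\lambda^{(i)}p_i\ \ge\ \alpha\sum_{i\in O}(r_{o(i)}-t_i^*)+\sum_{i\in N}V_i.$$

*Proof.* Write $t_j=t_j(S)$. For $i\in O$ we have $t_{o(i)}\le t_i^*$. For $(i,j)\in M$, Lemma 6 gives $t_j\ge q_i-(t_i^*-t_{o(i)})$ if $i\in O$, and $t_j\ge q_i$ otherwise. Therefore

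$$R=\sum_{j\in T}(r_j-t_j)+\sum_{(i,j)\in M}t_j\ \ge\ \sum_{i\in O}(r_{o(i)}-t_i^*)+\sum_{(i,j)\in M}q_i.$$

Lemmas 2(e) and 5 also give $(1+\epsilon)R\ge\sum_{(i,j)\in M}\max(1,\kappa_i)\pi_i$. Add these inequalities with weights $\alpha$ and $\beta$, and use $p_i\le\pi_i$. ∎

The density $\mu_\lambda$ is chosen to make the following lemma hold.

**Lemma 8.** *Fix the market $S-i$. If $i$ draws her handicap at rate $\lambda$, then $\mathbb E V_i\ge(\alpha t_i^*-\lambda\bar c_i)^+$.*

*Proof.* Drop the index $i$, write $c=\bar c_i>0$, and let $\tau=\max_{j\in T_i}t_j(S-i)\ge t^*$. Levels are at most values. Hence $\pi=\tau/\kappa$ for $\kappa\ge1$, and $\tau\le\pi\le\tau/\kappa$ for $\kappa<1$. Recall that $\kappa\ge\lambda/\alpha$.

*Case 1: $\lambda c>\alpha\tau$.* Then $\pi<c$ always, and both sides are zero.

*Case 2: $\lambda c\le\alpha\tau$ and $c>\tau$.* If $\pi\ge c$, then $\kappa<1$ and $c\le\pi\le c/\kappa$. Since $q\ge\kappa c$, we then have $V\ge c\,\psi(\kappa)>0$. Moreover, $\pi\ge c$ whenever $\kappa\le t^*/c$, because in that event $i\in O$ and $r_{o(i)}\ge c$. Hence

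$$\mathbb EV\ge c\alpha\,(t^*/c-\lambda/\alpha)^+=(\alpha t^*-\lambda c)^+.$$

*Case 3: $\lambda c\le\alpha\tau$ and $c\le\tau$.* Now $\pi\ge c$ exactly when $\kappa\le\tau/c$. Put $t'=\max(t^*,\lambda c/\alpha)\le\tau$. Then

$$q\ge\min(1,\kappa)\,t'\ge\min(1,\kappa)\,\tau-(\tau-t').$$

So $V+\alpha(\tau-t')$ is at least $\tau\psi(\kappa)$ for $\kappa<1$, and at least $\tau(1-\lambda/\kappa)$ for $1\le\kappa\le\tau/c$. Since $\mu_\lambda$ has mass at most $1$,

$$\mathbb EV+\alpha(\tau-t')\ \ge\ \tau(\alpha-\lambda)^++\int_{\max(1,\lambda/\alpha)}^{\tau/c}\frac{\tau\lambda}{\kappa^2}\,d\kappa\ =\ \alpha\tau-\lambda c.$$

Thus $\mathbb EV\ge\alpha t'-\lambda c=(\alpha t^*-\lambda c)^+$. ∎

Concentration needs care, because one valuable task could depend on many users who hold tasks of tiny value. Step 1 limits this dependence.

**Lemma 9.** *After step 1, every market with all handicaps at least $\epsilon$ satisfies*

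$$\sum_i\big(R(S)-R(S-i)\big)\le K^KR(S).$$

*Proof.* Fix an integer $\ell\equiv d\pmod K$. Every task is *low*, with value below $K^\ell$, or *high*, with value at least $K^{\ell+1}$. Let $S^{\rm hi}$ be the market with the low tasks and their guards deleted, keeping the same ladder. We claim that $S$ and $S^{\rm hi}$ serve the same high tasks.

Call an offer *small* if its weight is below $K^\ell$, and *big* otherwise. First reject only big offers, for as long as possible. All low guards are small and remain present. For any set $Y$ of other offers, the rank of $Y$ together with the low guards equals the number of low tasks plus the rank of $Y$ in $S^{\rm hi}$. So this stage can be run identically in both markets.

Afterwards, rejecting a small offer does not change the span of the current small offers, in either market. Indeed, lighter offers span the rejected offer and the guards of all tasks in its range. If it belongs to a user, its price is below $K^{\ell+1}$, so her next offer adds only low tasks to the range. The low guards are already in the span, so her next offer is too. Consequently no further big offer becomes rejectable. High guards are big, and the claim follows.

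Apply the claim to $S$ and $S-i$. If deleting $i$ makes a high task unserved, then $i$ wins in $S^{\rm hi}$, by Lemma 2(c). The number of such users is at most the number $n_\ell$ of served high tasks.

Each deletion loses at most one task, whose value lies in $[K^{\ell+1},K^{\ell+K})$ for some $\ell\equiv d$. So the sum in the lemma is at most $\sum_{\ell\equiv d}K^{\ell+K}n_\ell$. A served task $j$ contributes at most $K^{K-1}r_j(1+K^{-K}+K^{-2K}+\cdots)\le K^Kr_j$ to this expression. ∎

We now fix $d$ and $u$, and hence $A$. Put $m_{k,h}=\mathbb E R(S_{k,h})$, where the expectation is over step 3.

**Lemma 10.** *Fix $k$ and $h$, and let $m=m_{k,h}$. In the market $S_{k,h}$, each of the following fails with probability $O(K^{K+3}\rho/A)$.*

*(a) $|R-m|\le3\epsilon\max(m,A)$.*

*(b) Provided $k\ge1$ and $m\le A$,*

$$(1+\epsilon)R-\lambda_kP\ \ge\ (\alpha-2\epsilon)\mathrm{OPT}-(1+2\epsilon)(\lambda_kB+\Delta)-2\Delta.$$

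*Proof.* A user's *state* is either "absent" or her rate and handicap. Given $s$, the states are independent. Write $\mathbb E_s$ for expectation given $s$. For a bounded function $F$ of the states, let $F^{-i}$ be its value when $i$ is made absent.

We use the Efron–Stein inequality (see Boucheron, Lugosi, and Massart 2013) and Russo's formula, which follows by differentiating the product measure:

$$\operatorname{Var}_sF\le\sum_i\mathbb E_s(F-F^{-i})^2,\qquad s\frac{d}{ds}\mathbb E_sF=\sum_i\mathbb E_s(F-F^{-i}).\tag{2}$$

(a) All handicaps are at least $\epsilon$. By (2) and Lemma 9, $0\le s\frac d{ds}\mathbb E_sR\le K^K\mathbb E_sR$. Hence

$$\mathbb E_{1-\gamma}R\ge(1-\gamma)^{K^K}\mathbb E_1R\ge(1-\epsilon)\mathbb E_1R,$$

and $|\mathbb E_sR-m|\le2\epsilon m$ for all $s\in[1-\gamma,1]$. Since $0\le R-R^{-i}\le\rho$, we also get $\operatorname{Var}_sR\le\rho K^K\mathbb E_sR\le2\rho K^Km$. Chebyshev's inequality proves (a).

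(b) All rates lie in $[\lambda_k,\lambda']$, where $\lambda'=\lambda_k+\Delta/B$. Given $s$, each user is retained and not removed with probability at least $s(1-\epsilon)\ge1-2\epsilon$. Let $\widetilde V_i$ be the expectation of $V_i$ given $s$ and the other states. By Lemma 8, $\widetilde V_i\ge0$ for every $i$, and for $i\in O$,

$$\widetilde V_i\ge(1-2\epsilon)(\alpha t_i^*-\lambda'\bar c_i)^+\ge\alpha t_i^*-\lambda'\bar c_i-2\epsilon r_{o(i)}.$$

By Lemma 7 and (1), it remains to show that $|\sum_i(V_i-\widetilde V_i)|\le2\Delta$, except with the stated probability.

Write $V_i$ as the difference of

$$\mathbf 1[\pi_i\ge\bar c_i]\big(\beta\max(1,\kappa_i)\pi_i+\alpha q_i\big)\qquad\text{and}\qquad\mathbf 1[\pi_i\ge\bar c_i]\,\lambda^{(i)}\pi_i,$$

both taken to be zero when $i$ is absent. Let $(f_i)$ be either family. Levels rise when users leave, so $f_i^{-a}\ge f_i$ for every user $a\ne i$.

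When $\pi_i\ge\bar c_i$, we have $q_i\le\kappa_i\pi_i$. Also $\lambda^{(i)}\le\kappa_i$. Thus $0\le f_i\le\max(1,\kappa_i)\pi_i\le\rho$, and $\sum_if_i\le(1+\epsilon)R$ almost surely. In particular $\varphi(s):=\mathbb E_s\sum_if_i\le3A$.

Let $D_i$ be $f_i$ minus its expectation given $s$ and the other states. We use a covariance argument familiar from algorithmic stability (see Bousquet, Klochkov, and Zhivotovskiy 2020). For $a\ne i$, the products $D_i^{-a}D_a$, $D_iD_a^{-i}$ and $D_i^{-a}D_a^{-i}$ have mean zero. In each, one factor is centered in a state on which the other does not depend. Therefore

$$\mathbb E_sD_iD_a=\mathbb E_s(D_i-D_i^{-a})(D_a-D_a^{-i}).$$

Centering does not increase a second moment, so $\mathbb E_s(D_i-D_i^{-a})^2\le\rho\,\mathbb E_s(f_i^{-a}-f_i)$. Using $2xy\le x^2+y^2$ and then (2),

$$\mathbb E_s\Big(\sum_iD_i\Big)^2\le\rho\varphi(s)+\rho\sum_i\sum_{a\ne i}\mathbb E_s(f_i^{-a}-f_i)=\rho\big(2\varphi(s)-s\varphi'(s)\big).$$

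Average over $s\in[1-\gamma,1]$ and integrate by parts. The result is at most $3\rho A(3+1/\gamma)$. By Chebyshev's inequality, $|\sum_iD_i|>\Delta$ has probability $O(K^{K+3}\rho/A)$. Applying this to both families proves (b). ∎

**Theorem 4 (main result).** *Let $K\ge40$, $\epsilon=1/K$ and $\theta=K^{-K-6}$. In every $\theta$-large market, whether or not the budget is sufficient, RandClock has expected revenue at least $5/8-O(\epsilon)$ times the optimum. The implied constant is absolute.*

*Proof.* Step 1 deletes each task with probability $\epsilon$, so it keeps at least a $1-\epsilon$ fraction of the optimum in expectation. Fix $d$ and work with the remaining instance.

*The estimate.* We have $\mathrm{OPT}\le L\le\mathrm{OPT}+\rho$, by a standard argument for budgeted matching (cf. Berger et al. 2011). An optimal vertex of the linear program is a vertex of the matching polytope or lies on one of its edges. The two ends of an edge differ by one alternating path or cycle, so their values differ by at most $\rho$. The cheaper end meets the budget.

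*Neutrality.* Changing one bid moves $L$ by at most $\rho$. Except with probability $O(\theta/\epsilon)$ over $u$, no such move changes $A$. For fixed $A>B/2$, changing one bid moves each $R(S_k)$ by at most $\rho$. This can change $k^*$ only if $H+\xi\Delta$ is within $\rho$ of some $R(S_k)$, which has probability $O(K^2\theta/\epsilon)$. So all users are neutral except with probability $O(\epsilon)$. Every selected outcome has revenue at most $\mathrm{OPT}$, so step 6 costs $O(\epsilon)\mathrm{OPT}$ in expectation.

It remains to bound the revenue before step 6, for each fixed $u$.

*The case $A\le B/2$.* Here $\mathrm{OPT}\le(1+\epsilon)B/2<B-\rho$. An admissible matching of value above $B$ would contain one of value in $(B-\rho,B]$, whose cost is at most $B$. This is impossible, so the budget is sufficient and Theorem 2 applies.

*The case $A>B/2$.* Here $\rho\le2\theta A\le\Delta$ and

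$$A-\Delta\le\mathrm{OPT}\le(1+\epsilon)A.$$

For each $k$, the means $m_{k,h}$ are nondecreasing in $h$, with steps of at most $\rho$. Let $h_k$ be the largest $h$ with $m_{k,h}\le H+4\Delta$, if there is one. These indices do not depend on the remaining coins.

Apply Lemma 10(a) to every $S_{k,0}$ and $S_{k,h_k}$, and Lemma 10(b) to every $S_{k,h_k}$ with $k\ge1$. The total failure probability is $O(K^{K+5}\theta)=O(\epsilon)$. Assume that nothing fails.

Let $k=\min(k^*,K^2)$. If $k=0$, then $S_{k,0}$ has no users. Otherwise $S_{k,0}\subseteq S_{k-1}$, with the same handicaps. In both cases $R(S_{k,0})\le H+\Delta$. The function $m\mapsto m-3\epsilon\max(m,A)$ is increasing, so Lemma 10(a) forces $m_{k,0}\le H+4\Delta$. Thus $h_k$ exists.

Let $R$ and $P$ now refer to $S_{k,h_k}$. Lemma 10(a) gives

$$R\le H+7\Delta\le A.\tag{3}$$

For $k\ge1$, we simplify Lemma 10(b). We have $\epsilon R\le\Delta$ and $(\alpha-2\epsilon)\mathrm{OPT}\ge\alpha A-3\Delta$. Since $\lambda_kB\le A+2\Delta$, we also have $(1+2\epsilon)(\lambda_kB+\Delta)\le\lambda_kB+4\Delta$. Therefore

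$$R-\lambda_k(P-B)\ \ge\ \alpha A-10\Delta\ =\ H+7\Delta.\tag{4}$$

Three conclusions follow.

- *A market is chosen.* If $k^*=\infty$, then $k=K^2$ and $\lambda_k=\epsilon$. By (4), $R(S_k)\ge R\ge H+7\Delta-\epsilon B\ge H+5\Delta$, a contradiction. So $k=k^*$.
- *The budget is met.* For $k\ge1$, inequalities (3) and (4) give $P\le B$. For $k=0$, all handicaps are at least $A/B$, so Lemma 2(e) gives $P\le RB/A\le B$.
- *The target is reached.* If $h_k=n$, then $R=R(S_{k^*})\ge H$. Otherwise $m_{k,h_k}>H+4\Delta-\rho\ge H+3\Delta$, and Lemma 10(a) gives $R\ge H$.

So step 5 stops no later than $h_k$, with revenue at least

$$H\ge\frac{5/8-17\epsilon}{1+\epsilon}\,\mathrm{OPT}.$$

This happens with probability $1-O(\epsilon)$, which completes the proof. ∎

### Lower Bounds

Both constructions use a complete bipartite graph, that is, a single parking location. The budget may be arbitrarily large, so they also apply under Assumption 1. The first parallels an example of Krysta et al. (2014) for house allocation.

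**Theorem 5.** *No deterministic, incentive compatible, individually rational mechanism has ratio below $2$, even with a sufficient budget.*

*Proof.* Take two users and two tasks of values $1+\eta$ and $1$, where $\eta>0$. If both costs are $1+\eta$, a mechanism with finite ratio selects someone, say user 1. It must pay her $1+\eta$.

Now lower her cost to $1$. Her old bid would give her utility $\eta$, so she must still win and be paid at least $1+\eta$. The cap forces her onto the more valuable task, and user 2 cannot be matched. The revenue is $1+\eta$, while $\mathrm{OPT}=2+\eta$. Let $\eta\to0$. ∎

The second construction uses a cost distribution of the kind in the budget lower bound of Anari et al. We compress it into a narrow interval, so that the caps take the role of the budget.

**Theorem 6.** *No individually rational randomized mechanism has ratio below $e/(e-1)$, even with a sufficient budget and even if it need only be truthful in expectation.*

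*Proof.* Let $v(y)=(1-\frac1{ey})^+$ for $y\in(0,1]$. Take $n$ tasks of values $r_j=1+\eta v(j/n)$. Take $n$ users of costs $1+\eta Z_i$, where $Z_i=v(Y_i)$ and the $Y_i$ are independent and uniform on $(0,1]$. The distribution function of $Z_i$ is $F(z)=\frac1{e(1-z)}$ on $[0,z_0]$, where $z_0=1-1/e$. It has an atom of mass $1/e$ at zero and satisfies $F=(1-z)F'$.

Let $D$ be the largest deviation of the empirical distribution function of the $Y_i$ from the uniform one. The user with the $k$-th smallest $Y_i$ can take task $k+\lceil nD\rceil$ whenever it exists. By the Glivenko–Cantelli theorem $\mathbb ED\to0$, so $\mathbb E\,\mathrm{OPT}\ge n-o(n)$.

Let $x_i(z)$ be the probability that $i$ wins with cost $1+\eta z$, over the coins and the other costs. By the envelope formula (Myerson 1981) and individual rationality, her expected utility is at least $\eta\int_z^{z_0}x_i$. Taking $p_i=0$ for losers, we obtain

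$$\frac{\mathbb E[p_i-x_i(Z_i)]}{\eta}\ \ge\ \int_0^{z_0}x_i(z)\big(zF'(z)+F(z)\big)\,dz\ =\ \int_0^{z_0}x_iF'\ \ge\ \mathbb Ex_i(Z_i)-\frac1e.$$

On the other hand, the caps give

$$\frac{P-|M|}{\eta}\le\sum_jv(j/n)\le n\int_0^1v+1=n\Big(1-\frac2e\Big)+1.$$

Summing the first inequality over the users yields $\mathbb E|M|\le n(1-1/e)+1$. Since $R\le(1+\eta)|M|$, letting $n\to\infty$ and $\eta\to0$ proves the theorem. ∎

## 6 Conclusion and Future Work

With a sufficient budget, the optimal ratios for bike rebalancing with predicted task revenue are $2$ without randomization and $e/(e-1)$ with it. For arbitrary budgets in the large-market limit, the deterministic ratio is still $2$, and the randomized ratio lies between $e/(e-1)$ and $8/5$.

We have not closed this last gap of about one percent. It arises only in Lemma 1: with $\alpha=1-1/e$ and $\beta=1/e$, the handicap density has mass slightly above one for rates between $1/e$ and $1-1/e$. Theorem 4 is also an asymptotic result, since its bound on $\rho/B$ is far smaller than practice would allow. Obtaining a polynomial dependence on $\epsilon$, and testing random handicaps on trip data, are natural next steps.

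## References

Anari, N.; Goel, G.; and Nikzad, A. 2014. Mechanism design for crowdsourcing: An optimal 1−1/e competitive budget-feasible mechanism for large markets. In *FOCS*. arXiv:1405.2452.

Berger, A.; Bonifaci, V.; Grandoni, F.; and Schäfer, G. 2011. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Mathematical Programming* 128.

Bhalgat, A.; Chakrabarty, D.; and Khanna, S. 2011. Social welfare in one-sided matching markets without money. In *APPROX*.

Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.

Bousquet, O.; Klochkov, Y.; and Zhivotovskiy, N. 2020. Sharper bounds for uniformly stable algorithms. In *COLT*.

Devanur, N. R.; Jain, K.; and Kleinberg, R. D. 2013. Randomized primal-dual analysis of RANKING for online bipartite matching. In *SODA*.

Fleiner, T. 2001. A matroid generalization of the stable matching polytope. In *IPCO*.

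Goel, G.; Nikzad, A.; and Singla, A. 2014. Mechanism design for crowdsourcing markets with heterogeneous tasks. In *HCOMP*.

Goldberg, A. V., and Hartline, J. D. 2003. Competitiveness via consensus. In *SODA*.

Ha, B. Q., and Hartline, J. D. 2012. Mechanism design via consensus estimates, cross checking, and profit extraction. In *SODA*. arXiv:1108.4744.

Jalaly, P., and Tardos, É. 2017. Simple and efficient budget feasible mechanisms for monotone submodular valuations. arXiv:1703.10681.

Karp, R. M.; Vazirani, U. V.; and Vazirani, V. V. 1990. An optimal algorithm for on-line bipartite matching. In *STOC*.

Kelso, A. S., and Crawford, V. P. 1982. Job matching, coalition formation, and gross substitutes. *Econometrica* 50(6).

Krysta, P.; Manlove, D.; Rastegari, B.; and Zhang, J. 2014. Size versus truthfulness in the house allocation problem. In *EC*. arXiv:1404.5245.

Lv, H.; Zhang, C.; Zheng, Z.; Luo, T.; Wu, F.; and Chen, G. 2020. Mechanism design with predicted task revenue for bike sharing systems. In *AAAI*. arXiv:1911.07706.

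Milgrom, P., and Segal, I. 2020. Clock auctions and radio spectrum reallocation. *Journal of Political Economy* 128(1).

Myerson, R. B. 1981. Optimal auction design. *Mathematics of Operations Research* 6(1).

Singer, Y. 2010. Budget feasible mechanisms. In *FOCS*.

Zhang, C.; Wu, F.; and Bei, X. 2018. An efficient auction with variable reserve prices for ridesourcing. In *PRICAI*.
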